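# A SHORT PROOF OF THE OPTIMAL RATES IN NONPARAMETRIC REGRESSION WITH ERRORS IN VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Truong found the minimax rates for estimating a regression function with $k$ bounded derivatives when the covariate is observed with an independent error of known distribution. Under regularity conditions on the design, the response and the error, the rate is $(\log n)^{-k/\beta}$ for super smooth errors of order $\beta$ and $n^{-k/(2k+2\beta+1)}$ for ordinary smooth ones. We give a short, self-contained proof for pointwise loss and weighted $L_p$ loss, $1\le p<\infty$, and also for $p=\infty$ in the super smooth case. All the lower bounds come from one prior and one Fourier estimate, made possible by adding a small band-limited, heavy-tailed variable to the covariate. The upper bounds hold in probability for the deconvolution kernel estimator. They hold in expectation once its denominator is kept away from zero, without which the risk can be infinite.

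*AMS subject classification.* Primary 62G08. Secondary 62G20, 62C20.

*Key words and phrases.* Errors in variables; Deconvolution; Minimax rate; Band-limited design.

## 1 Introduction

Suppose that we wish to estimate $m(x)=E(Z|X=x)$ from $n$ independent copies $(Y_j,Z_j)$ of $(Y,Z)$. Here $Y=X+\varepsilon$, and the error $\varepsilon$ has a known law and is independent of $(X,Z)$. Building on the density deconvolution theory of Carroll and Hall (1988), Stefanski and Carroll (1990) and Fan (1991), Fan and Truong (1990), henceforth FT, constructed a kernel estimator of $m$. Their main result, Theorems 2, 4, 5 and 6 taken together, is that its local and global rates are minimax. For extensions, see Delaigle and Meister (2007) and Thiam (2026). This paper gives a simpler proof of that result.

The harder half is the lower bound. FT take the decisive $\chi^2$ estimates from Fan (1991) and the passage to global loss from Fan (1993). The simplest later argument that I know perturbs a Cauchy-type density by a high-frequency bump. It bounds the $\chi^2$ distance by applying Plancherel's identity with the weight $1+y^2$; see Meister (2009), Pensky (2014, Section 7.2) and Goldenshluger and Kim (2021). To reach the whole theorem from there, several tasks remain. A second family of alternatives is built for global loss. A sum of bumps must be dominated by the tails of the base density, and its quotient by that density must be differentiated $k$ times. The weighted identity also needs a differentiable characteristic function, which FT do not assume for super smooth errors.

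A different design removes this work. We take any covariate that satisfies the constraints with a little room, and add a small variable that has Cauchy-type tails and a compactly supported characteristic function. Multiplying by its density keeps high frequencies high, so the bumps can be placed in $m$ itself. There is then no quotient and no tail to dominate. The resulting estimate does not depend on the position of a bump, so a single prior makes estimation hard at every point of the line. The global bounds follow by Fubini's theorem.

The design and this use of it are what the paper contributes. The other ingredients are known.

- The heavy-tailed base density, the high-frequency bump and the splitting of the $\chi^2$ integral at a large radius appear in Fan (1991); see also Butucea and Tsybakov (2004). Band-limited densities serve to build perturbations in Meister (2009).
- Random signs are the device of Assouad (1983), used for deconvolution by Fan (1993). Response laws that are linear in $m$ are familiar from classification; for noisy covariates see Loustau and Marteau (2012).
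- The upper bound keeps FT's bias calculation and their Fourier bound on the supremum. It replaces their kernel tail estimate and multinomial expansion by two standard tools, Plancherel's identity and the inequality of Rosenthal (1970). The latter is proved below in a few lines.

Section 2 defines the estimators. Section 3 states the upper bounds and, as a supplement, the leading constants of FT's Theorems 1 and 3. Section 4 states the lower bounds, and Section 5 comments on the argument. All proofs of the theorems are in Section 6.

References to FT use the numbering of the 1990 manuscript. A few of its statements need correction, as Remarks 1–4 explain. I claim no novelty for these corrections; as I recall, the journal version already states its upper bounds conditionally or in probability.

## 2 Kernel estimators

Write $\phi_u(t)=\int e^{itx}u(x)\,dx$ for a function $u$, and $\phi_X,\phi_\varepsilon$ for characteristic functions. Let $f$ be the density of $X$, and put $g=mf$. Given a kernel $K$ and a bandwidth $h$, set

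$$\ell(t)=\frac{\phi_K(ht)}{\phi_\varepsilon(t)},\qquad L(y)=\frac1{2\pi}\int e^{-ity}\ell(t)\,dt .$$

The conditions of Section 3 make $\ell$ integrable. The function $L$ is real, and Fubini's theorem and Fourier inversion give

$$E\,L(y-\varepsilon)=h^{-1}K(y/h). \tag{2.1}$$

We therefore estimate $g$ and $f$ by

$$\hat g(x)=\frac1n\sum_{j=1}^n Z_jL(x-Y_j),\qquad \hat f(x)=\frac1n\sum_{j=1}^n L(x-Y_j).$$

FT's estimator is $\hat m=\hat g/\hat f$. On an interval where $f\ge 1/B$ we also use the customary modification

$$\tilde m=\hat g/\tilde f,\qquad \tilde f=\max\{\hat f,\,1/(2B)\}.$$

## 3 Performance of kernel estimators

Fix an integer $k\ge1$, numbers $a<b$ and a constant $B>0$. For $q\ge2$, let $\mathcal F_q$ be the class of joint densities of $(X,Z)$ such that

$$|m|,\quad |m^{(k)}|,\quad |f^{(k)}|,\quad \int|\phi_X|,\quad E(|Z|^q\mid X)\quad\text{are at most }B,\qquad \min_{[a,b]}f\ge 1/B. \tag{3.1}$$

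Fourier inversion gives $f\le B/(2\pi)$, so $B>1$ whenever the class is nonempty. For a weight $w\ge0$, put $\|u\|_{wp}=(\int|u|^pw)^{1/p}$ and $\|u\|_{w\infty}=\sup|wu|$.

**Condition 1.** The function $\phi_\varepsilon$ has no zeros. The real kernel $K$ satisfies $\int(1+|u|^k)|K(u)|\,du<\infty$, $\int K=1$, and $\int u^jK(u)\,du=0$ for $1\le j<k$.

**Condition 2.** One of the following holds, with $d_0,d>0$.

(S) *Super smooth case.* For some $\beta,\gamma>0$ and real $\beta_0$, we have $|\phi_\varepsilon(t)|\ge d_0|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$ for large $|t|$. The transform $\phi_K$ vanishes outside $[-M_0,M_0]$, and $h=d(\log n)^{-1/\beta}$ with $d>M_0(2/\gamma)^{1/\beta}$.

(O) *Ordinary smooth case.* For some $\beta\ge0$, we have $|\phi_\varepsilon(t)|\ge d_0|t|^{-\beta}$ for large $|t|$. The function $|t|^\beta\phi_K(t)$ lies in $L_1\cap L_2$, and $h=dn^{-1/(2k+2\beta+1)}$.

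Case (S) is FT's hypothesis. Case (O) is weaker than theirs, since it involves no derivative of $\phi_\varepsilon$ or $\phi_K$.

### 3.1 Local and global rates

**Theorem 1.** *Under Conditions 1 and 2, for each $q\ge2$,*

$$\sup_{\mathcal F_q}\ \sup_{a\le x\le b}E|\tilde m(x)-m(x)|^q=O(h^{kq}). \tag{3.2}$$

*In case (S), the supremum over $x$ may be taken inside the expectation. In both cases, for every $s>0$,*

$$\sup_{\mathcal F_2}P\{\hat m\ne\tilde m\text{ somewhere on }[a,b]\}=O(n^{-s}). \tag{3.3}$$

The global rates follow at once. Let $w$ be integrable and vanish outside $[a,b]$. Integrating (3.2), after Jensen's inequality if $p<2$, gives

$$\sup_{\mathcal F_{\max(2,p)}}E\|\tilde m-m\|_{wp}^p=O(h^{kp}),\qquad 1\le p<\infty. \tag{3.4}$$

In case (S), with $w$ bounded if $p=\infty$, the bound on the supremum gives

$$\sup_{\mathcal F_2}E\|\tilde m-m\|_{wp}=O(h^k),\qquad 1\le p\le\infty. \tag{3.5}$$

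These are the bounds of FT's Theorems 2 and 4. By (3.3), $\hat m$ attains the same rates in probability, uniformly over the same classes.

**Remark 1.** FT state the bounds in expectation for $\hat m$ itself, and in that form they are false. Let $k\ge3$, $n\ge2$ and $f>0$ everywhere, and let $Z$ be uniform on $[-1,1]$ and independent of $X$. Under FT's conditions $t\ell(t)$ is integrable, so $L$ is Lipschitz and vanishes at infinity. Since $K$ takes both signs, so does $L$, by (2.1). Hence $\sigma=\sum_{j\ge2}L(x-Y_j)$ lies in $(0,-\min L)$ with positive probability. In that event the Lipschitz function $y\mapsto\sigma+L(x-y)$ has a zero, and

$$E(|\hat m(x)|\mid Y_1,\dots,Y_n)\ge\frac{|L(x-Y_1)|}{2|\sigma+L(x-Y_1)|}$$

is not integrable in $Y_1$ near that zero. Thus $E|\hat m(x)|=\infty$.

**Remark 2.** FT's class for $L_p$ loss is printed with a conditional moment of order $r_p$, the smallest integer exceeding $p/2$. Their Lemma 6.6 uses the order $2r_p\ge\max(2,p)$, so (3.4) covers the class that their proof treats.

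For $p\ge2$ the rate is attainable on the printed class too. Indeed, Section 6.1 shows that in case (O), if $Z_j$ is replaced by $Z_j1\{|Z_j|\le h^{-k}\}$ in $\hat g$, then (3.2) and (3.4) hold over $\mathcal F_2$ for all $q$ and $p$.

For $p<2$ the printed class bounds only a first moment, and admits no uniformly consistent estimator. In the example of Remark 1, adding $n^2/2$ to $Z$ with probability $n^{-2}$ moves $m$ by $1/2$, but alters the sample with probability at most $1/n$.

### 3.2 Leading constants

The next result is not needed for rate optimality. Put $\tau_x^2(u)=E\{(Z-m(x))^2\mid X=u\}$ and

$$b_k(x)=\frac{(-1)^k}{k!}\,\frac{g^{(k)}(x)-m(x)f^{(k)}(x)}{f(x)}\int u^kK(u)\,du .$$

**Theorem 2.** *Assume Conditions 1 and 2, and fix a member of $\mathcal F_2$ and a point $x\in[a,b]$. In case (S),*

$$E|\tilde m(x)-m(x)|^2=b_k^2(x)h^{2k}+o(h^{2k}).$$

*In case (O), suppose also that $\mathrm{Var}(Z|X=\cdot)$ is continuous and that $t^\beta\phi_\varepsilon(t)\to c_0\neq0$ as $t\to+\infty$. Then*

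$$E|\tilde m(x)-m(x)|^2=b_k^2(x)h^{2k}+\frac{v(x)}{nh^{2\beta+1}}+o(h^{2k}),$$

*where*

$$v(x)=\frac{E(\tau_x^2f)(x-\varepsilon)}{2\pi|c_0|^2f^2(x)}\int|t|^{2\beta}|\phi_K(t)|^2dt .$$

*Both expansions may be integrated over $[a,b]$.*

**Remark 3.** FT have the conditional variance in place of $\tau_x^2$. The two differ by $(m(u)-m(x))^2$, which does not disappear here because $u=x-\varepsilon$ is not close to $x$. Their proofs treat $\tau_x^2$ as bounded, which requires $m$ to be bounded. Their Condition 1 omits this requirement; here it is part of (3.1).

## 4 Rate optimality

The lower bounds need $\phi_\varepsilon$ to be small at infinity.

**Condition 3.** One of the following holds, and $\rho_n$ is defined accordingly.

(S′) For some $\alpha,\beta,c_1>0$, we have $|\phi_\varepsilon(t)|\le\exp(-c_1|t|^\beta)$ for large $|t|$, and $P(|\varepsilon|>R)=O(R^{-\alpha})$ as $R\to\infty$. Put $\rho_n=(\log n)^{-k/\beta}$.

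(O′) For some $\beta\ge0$ and all large $|t|$, $\phi_\varepsilon$ is differentiable and $|\phi_\varepsilon(t)|+|\phi_\varepsilon'(t)|\le d_1|t|^{-\beta}$. Put $\rho_n=n^{-k/(2k+2\beta+1)}$.

The class (3.1) is empty for small $B$. Let $B_0$ be the infimum of those $B$ for which it is nonempty; this depends only on $k$, $a$ and $b$.

**Theorem 3.** *Assume Condition 3 and $B>B_0$, and let $q\ge2$. There is $D>0$ such that, for all large $n$, every estimator $\hat T$ and every real $x$,*

$$\sup_{\mathcal F_q}P\{|\hat T(x)-m(x)|\ge D\rho_n\}\ge 1/6. \tag{4.1}$$

*If $w$ is positive and continuous on some interval, there is $D'>0$ such that, for all large $n$ and every $\hat T$,*

$$\sup_{\mathcal F_q}P\{\|\hat T-m\|_{wp}\ge D'\rho_n\}\ge 1/12,\qquad 1\le p\le\infty. \tag{4.2}$$

*Both bounds hold on the subclass where $|Z|\le1$.*

By Markov's inequality, the minimax mean squared error at $x$ is at least $D^2\rho_n^2/6$, and the minimax $L_p$ risk is at least $D'\rho_n/12$. These are FT's Theorems 5 and 6, whichever moment is used to define the class.

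**Remark 4.** Condition 3 follows from FT's hypotheses. The tail condition of their Theorem 5, read as $u\to\pm\infty$, gives $P(|\varepsilon-u|\le1)=O(|u|^{-3/2})$. Summing over integers $u$ gives the tail bound in (S′) with $\alpha=1/2$, and their bound on $\phi_\varepsilon$ allows any $c_1<1/\gamma$. Their Theorem 6 assumes $|t^{\beta+j}\phi_\varepsilon^{(j)}(t)|\le d$ for $j=0,1,2$ (the sign of the exponent is misprinted), which implies (O′).

FT tacitly take $B$ large enough for their base density to be admissible; see their (4.7). The assumption $B>B_0$ excludes only empty classes and the single value $B_0$.

The idea of the proof is to keep the law of $X$ fixed and give $Z$ the conditional density $\frac12\{1+3z\,m(X)\}$ on $[-1,1]$, where $|m|\le1/6$. Its mean is $m(X)$. Because this density is linear in $m$, the observed pair $(Y,Z)$ has density

$$\tfrac12f_Y(y)\,\bigl\{1+3z\,E(m(X)\mid Y=y)\bigr\}\ \ge\ \tfrac14f_Y(y),\qquad |z|\le1, \tag{4.3}$$

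where $f_Y$ is the density of $Y$. This is an ordinary regression model in which $m(X)$ has been replaced by $E(m(X)|Y)$. The usual argument for error-free regression therefore applies, once we know how much conditioning on $Y$ shrinks a bump. Lemma 6.2 answers that question.

## 5 Concluding remarks

- One construction proves all four of FT's lower bounds. The two types of error differ only in the last step of Lemma 6.2 and in the resulting choice of $h$. No result from density deconvolution is quoted, and there is no counterpart of FT's Lemma 6.7.
- The upper bounds depend on the error only through $\|\ell\|_1$ and $\|\ell\|_2$. Pointwise decay of the deconvolution kernel (FT's Lemma 6.4) is never needed, even for the variance constant.
- The choice $\varepsilon=0$ satisfies (O) and (O′) with $\beta=0$, so error-free regression is included.

## 6 Proofs

Throughout, $n$ is large and $h\le1$. Positive constants $C,c$ may change from line to line. They do not depend on $n$, on $x$, or on the member of the class. Unweighted Lebesgue norms are written $\|\cdot\|_p$.

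### 6.1 Proof of Theorem 1

We begin with Rosenthal's inequality.

**Lemma 6.1.** *Let $q\ge2$, and let $S_n$ be the sum of $n$ independent copies of a real variable $\xi$ with $E\xi=0$ and $E|\xi|^q<\infty$. Then*

$$E|S_n|^q\le C_q\{(nE\xi^2)^{q/2}+nE|\xi|^q\}.$$

**Proof.** Taylor's formula gives

$$|s+t|^q\le|s|^q+q|s|^{q-2}st+C(|s|^{q-2}t^2+|t|^q).$$

Put $s=S_{j-1}$ and $t=S_j-S_{j-1}$, take expectations, and sum over $j\le n$. The linear terms vanish. With $M=E|S_n|^q$, Jensen's inequality gives $E|S_{j-1}|^{q-2}\le M^{1-2/q}$. Hence

$$M\le CnM^{1-2/q}E\xi^2+CnE|\xi|^q .$$

One of the two terms on the right is at least $M/2$, and either case gives the claim. ∎

**Proof of Theorem 1.** On $[a,b]$ we have $|\tilde f-f|\le|\hat f-f|$, so

$$|\tilde m-m|=\frac{|\hat g-g-m(\tilde f-f)|}{\tilde f}\le 2B|\hat g-g|+2B^2|\hat f-f|.$$

It suffices to bound $\hat g-g$, since $\hat f-f$ is the special case $Z\equiv1$ of the calculations below.

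*The size of $\ell$.* Recall that $\phi_\varepsilon$ is continuous and has no zeros. In case (O) this gives $|\phi_\varepsilon(t)|\ge c(1+|t|)^{-\beta}$ for all $t$. A change of variable yields $\|\ell\|_1\le Ch^{-\beta-1}$ and $\|\ell\|_2^2\le Ch^{-2\beta-1}$. By the choice of $h$,

$$\|\ell\|_2^2/n\le Ch^{2k},\qquad \|\ell\|_1/n\le Ch^{2k},\qquad \|\ell\|_1/\sqrt n\le Ch^{k-1/2}. \tag{6.1}$$

In case (S), $\ell$ vanishes for $|t|>M_0/h$, so $\|\ell\|_1\le Ch^{-1-|\beta_0|}n^{(M_0/d)^\beta/\gamma}$. The exponent of $n$ is less than $1/2$. In both cases, therefore, $\|\ell\|_1/\sqrt n\le Cn^{-2\nu}$ for some $\nu>0$.

*Bias.* By (2.1), $E\hat g(x)=\int K(u)g(x-hu)\,du$. The Taylor polynomials of degree $k-1$ of $m$ and $f$ at any point $x$ are bounded by $2B$ on $[x,x+1]$, so their coefficients are bounded. Leibniz's rule then gives $|g^{(k)}|\le C$. By Taylor's formula and Condition 1,

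$$\sup_x|E\hat g(x)-g(x)|\le Ch^k. \tag{6.2}$$

*Uniform fluctuation.* We have

$$\hat g(x)-E\hat g(x)=\frac1{2\pi}\int e^{-itx}\ell(t)U(t)\,dt,\qquad U(t)=\frac1n\sum_j\bigl(Z_je^{itY_j}-EZe^{itY}\bigr).$$

Lemma 6.1, applied to real and imaginary parts, gives $E|U(t)|^q\le Cn^{-q/2}$. By Minkowski's inequality,

$$E\sup_x|\hat g(x)-E\hat g(x)|^q\le C(\|\ell\|_1/\sqrt n)^q\le Cn^{-2\nu q}. \tag{6.3}$$

With (6.2), this settles case (S).

For $\hat f$, (6.3) holds with every $q$ and in both cases. So the event

$$\Omega=\{\sup_x|\hat f(x)-E\hat f(x)|\le n^{-\nu}\}$$

has $P(\Omega^c)=O(n^{-s})$ for every $s$. On $\Omega$ we have $\sup|\hat f-f|\le n^{-\nu}+Ch^k\to0$, so $\tilde f=\hat f$ on $[a,b]$. This proves (3.3).

*Pointwise fluctuation in case (O).* Let $r\in\{2,q\}$. We have $E(|Z|^r\mid X,\varepsilon)\le B$, $f_Y\le B$ and $\|L\|_\infty\le\|\ell\|_1$. Plancherel's identity therefore gives

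$$E|ZL(x-Y)|^r\le B^2\int|L|^r\le C\|\ell\|_1^{r-2}\|\ell\|_2^2 .$$

By Lemma 6.1 and (6.1),

$$E|\hat g(x)-E\hat g(x)|^q\le C\Bigl(\frac{\|\ell\|_2^2}{n}\Bigr)^{q/2}+C\Bigl(\frac{\|\ell\|_1}{n}\Bigr)^{q-2}\frac{\|\ell\|_2^2}{n}\le Ch^{kq}. \tag{6.4}$$

With (6.2), this settles case (O). ∎

To verify the claim in Remark 2, work on $\mathcal F_2$ and truncate the responses at $h^{-k}$. Their conditional mean changes by at most $Bh^k$, so (6.2) persists. Their conditional $q$th moment is at most $Bh^{-k(q-2)}$. The second term in (6.4) gains the factor $h^{-k(q-2)}$, and by (6.1) it is still $O(h^{kq})$.

### 6.2 Proof of Theorem 2

Put $A=\hat g(x)-m(x)\hat f(x)$. On $\Omega$ we have $\tilde m(x)-m(x)=A/\hat f(x)$ and $|\hat f(x)-f(x)|\le n^{-\nu}+Ch^k$. Everywhere, both $|A|$ and $|\tilde m(x)-m(x)|$ are at most $C\sqrt n\,(1+n^{-1}\sum|Z_j|)$. The second moment of this bound, given the $Y_j$, is $O(n)$. As $\Omega$ depends only on the $Y_j$, its complement contributes $O(nP(\Omega^c))$, and

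$$E|\tilde m(x)-m(x)|^2=(1+o(1))\,\frac{(EA)^2+\mathrm{Var}\,A}{f^2(x)}+o(h^{2k}).$$

The function $g-m(x)f$ vanishes at $x$ and has a bounded $k$th derivative. Taylor's formula with Peano's remainder and dominated convergence give $EA=f(x)b_k(x)h^k+o(h^k)$. In case (S), $\mathrm{Var}\,A\le C\|\ell\|_1^2/n=o(h^{2k})$, and the expansion follows.

In case (O), put $Q(y)=E(\tau_x^2f)(y-\varepsilon)$, which is bounded and continuous, and $J_h(u)=h^{\beta+1}L(hu)$. Then

$$nh^{2\beta+1}\,\mathrm{Var}\,A=\int J_h^2(u)\,Q(x-hu)\,du-h^{2\beta+1}(EA)^2 .$$

The transform of $J_h$ is $h^\beta\phi_K(t)/\phi_\varepsilon(t/h)$. It is dominated by $C(1+|t|)^\beta|\phi_K(t)|$, and for $t\neq0$ it converges to a limit of modulus $|t|^\beta|\phi_K(t)|/|c_0|$. By Plancherel's identity $J_h$ converges in $L_2$ to some $J$. The last display therefore tends to $Q(x)\|J\|_2^2=f^2(x)v(x)$, as required.

The integrated expansions follow from (3.2) by bounded convergence. ∎

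### 6.3 Proof of Theorem 3

*The design.* The function $(1-|t|)_+^2$ is the characteristic function of the positive density $2(x-\sin x)/(\pi x^3)$, as two integrations by parts show. For $\eta>0$, let $V$ have characteristic function $(1-\eta|t|)_+^2$. Its density $\kappa$ satisfies, with constants depending on $\eta$,

$$\frac{c}{1+x^2}\le\kappa(x)\le\frac{C}{1+x^2}. \tag{6.5}$$

Choose $B'\in(B_0,B)$, and let $X_*$ be a covariate satisfying (3.1) with $B'$ in place of $B$. With $X_*$, $V$ and $\varepsilon$ independent, put

$$X=X_*+V .$$

Adding $V$ increases neither $\sup|f^{(k)}|$ nor $\int|\phi_X|$. By Fourier inversion, the density of $X$ tends uniformly to that of $X_*$ as $\eta\to0$. Fix $\eta$ so small that it is at least $1/B$ on $[a,b]$. Then $X$ satisfies the design constraints in (3.1).

*The bump.* Let $H(x)=E\cos(Wx)$, where $W$ has a $C^\infty$ density supported in $[1,2]$. Then $H$ is a Schwartz function, $|H|\le1$, and $\phi_H$ is supported in $1\le|t|\le2$. Also $H\ge\cos1>1/2$ on $[-1/2,1/2]$.

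**Lemma 6.2.** *Let $G(x)=H(x/h-s)$. For all small $h$, uniformly in real $s$,*

$$I:=E\bigl[E(G(X)\mid Y)^2\bigr]\le\begin{cases}Ch^{2\beta+1}&\text{under (O′)},\\ C\exp(-c_2h^{-\beta})&\text{under (S′)},\end{cases}$$

*where $c_2>0$ is a constant.*

**Proof.** Conditioning on $X_*$ as well as $Y$ can only increase $I$, and fixing the value of $X_*$ only changes $s$. So we may assume that $X=V$. Then

$$E(G(X)\mid Y=y)=\frac{u(y)}{f_Y(y)},\qquad u(y)=E(G\kappa)(y-\varepsilon),\qquad f_Y(y)=E\kappa(y-\varepsilon)\ge\frac c{1+y^2}.$$

The last inequality follows from (6.5) and $1+(y-\varepsilon)^2\le2(1+y^2)(1+\varepsilon^2)$. In particular $I=\int u^2/f_Y$.

We have $\phi_u=\psi\phi_\varepsilon$, where $\psi=\phi_{G\kappa}=(2\pi)^{-1}\phi_G*\phi_\kappa$. The function $\psi$ is smooth and has compact support contained in

$$|t|\ge 1/h-1/\eta\ge1/(2h).$$

By Plancherel's identity and (6.5),

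$$\|\psi\|_2^2+\|\psi'\|_2^2=2\pi\int(1+x^2)G^2\kappa^2\,dx\le C\|G\|_2^2\le Ch .$$

Under (O′), $\psi\phi_\varepsilon$ is Lipschitz with compact support, and Plancherel's identity gives

$$I\le C\int(1+y^2)u^2\,dy\le C\bigl(\|\psi\phi_\varepsilon\|_2^2+\|(\psi\phi_\varepsilon)'\|_2^2\bigr)\le Ch^{2\beta}\cdot h .$$

Under (S′), put $\lambda=\exp\{-c_1(2h)^{-\beta}\}$, so that $\|u\|_2\le C\lambda$. Since $|E(G(X)|Y)|\le1$, for $R\ge1$ we have

$$I\le\int_{|y|\le R}\frac{u^2}{f_Y}\,dy+P(|V+\varepsilon|>R)\le CR^2\lambda^2+CR^{-\min(\alpha,1)} .$$

Take $R=\lambda^{-1/2}$. ∎

**Proof of Theorem 3.** Take $h=n^{-1/(2k+2\beta+1)}$ under (O′) and $h=(c_2/\log n)^{1/\beta}$ under (S′). In both cases $h^k$ is a constant multiple of $\rho_n$, and Lemma 6.2 gives $h^{2k}I\le C/n$.

*The prior.* Let $\theta_j$, $j\in\mathbf Z$, be independent uniform signs, and put

$$m_\theta(x)=\delta h^k\sum_{j\in\mathbf Z}\theta_jH(x/h-j).$$

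Since $H$ is a Schwartz function, $|m_\theta|$ and $|m_\theta^{(k)}|$ are at most $C\delta$. For a small constant $\delta>0$ both are at most $1/6$. Give $Z$ the conditional density $\frac12\{1+3z\,m_\theta(X)\}$ on $[-1,1]$. As $B>1$, each resulting joint density belongs to $\mathcal F_q$.

*Local bound.* Fix $x$, let $j$ be an integer nearest to $x/h$, and condition on all signs except $\theta_j$. Let $p_\pm$ be the densities (4.3) for $\theta_j=\pm1$, and put $G=H(\cdot/h-j)$. Then

$$(p_+-p_-)(y,z)=3z\,\delta h^kf_Y(y)\,E(G(X)\mid Y=y).$$

Since $p_-\ge f_Y/4$, a small enough constant $\delta$ gives

$$\iint\frac{(p_+-p_-)^2}{p_-}\,dy\,dz\le24\,\delta^2h^{2k}I\le\frac1n .$$

The $\chi^2$ distance between the sample densities $p_\pm^{\otimes n}$ is then at most $(1+1/n)^n-1<16/9$. By the Cauchy–Schwarz inequality their $L_1$ distance is at most $4/3$, so

$$\int\min(p_+^{\otimes n},p_-^{\otimes n})\ge1/3 .$$

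The two values of $m_\theta(x)$ differ by $2\delta h^kG(x)\ge\delta h^k$. Whatever the data, $\hat T(x)$ is at distance at least $\delta h^k/2$ from one of them. The two probabilities of such an error therefore sum to at least $1/3$. Average over all the signs, and write $\mathbf P$ for the joint law of $\theta$ and the data. We obtain

$$\mathbf P\{|\hat T(x)-m_\theta(x)|\ge\delta h^k/2\}\ge1/6\qquad\text{for every real }x. \tag{6.6}$$

A supremum over the class is at least an average over the prior, so (4.1) follows.

*Global bound.* The prior in (6.6) is the same for all $x$. Choose an interval of finite length $l>0$ on which $w\ge w_0>0$. Let $S\in[0,1]$ be the fraction of that interval on which $|\hat T-m_\theta|\ge\delta h^k/2$. By (6.6) and Fubini's theorem $S$ has mean at least $1/6$, so $\mathbf P(S\ge1/12)\ge1/12$. On this event,

$$\|\hat T-m_\theta\|_{wp}\ge\frac{\delta h^k}2\Bigl(\frac{w_0l}{12}\Bigr)^{1/p}\quad(1\le p<\infty),\qquad \|\hat T-m_\theta\|_{w\infty}\ge\frac{\delta h^k}{2}\,w_0 .$$

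This proves (4.2). ∎
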